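# Rank-Preserving Dataset Obfuscation under Seeded Attacks: Sharp Limits for Rank-Revealing Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-preserving obfuscation perturbs a binary dataset so that users can still be ranked by degree, while a victim is hard to identify from a fingerprint. Shariatnasab, Shirani, and Iyengar evaluated this tradeoff for single-letter mechanisms. Here all mechanisms are allowed, including those that couple the rows through a secret, and the attacker also knows the true rows of $s\geq1$ random users, called seeds. Let $\Lambda_s(\tau)$ be the least total leakage at Kendall correlation $\tau$, for asymptotically large datasets with independent, identically distributed rows and vanishing ties. The fingerprint is assumed to reveal the victim's degree percentile. This holds for a complete noiseless fingerprint, and for any long, informative noisy fingerprint when users have continuously distributed activity levels. Three sharp results are proved. First, $\Lambda_s(\tau)\sim\frac{9s}{8s+1}\tau^2$ nats as $\tau\to0$. Second, the advantage of arbitrary mechanisms over row-by-row mechanisms is within universal constant factors of $\min\{1,\tau^2/((1-\tau)s)\}$. Third, for fixed $\tau$ this advantage is $(\Gamma(\tau)+o(1))/s$, where $\Gamma(\tau)$ is given by the positive eigenvalues of an explicit integral operator. The upper bounds on leakage hold for every fingerprint channel.

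## I. Introduction

Records of user activity are often published so that the users can be ranked. Publication exposes them to fingerprinting attacks, in which the observed activity of an anonymous victim is compared with the released rows [2]. Shariatnasab, Shirani, and Iyengar [1] formulated the resulting tradeoff. They measure utility by the Kendall distance between the true and released degree rankings, and privacy by the information leaked about the victim's index. Their analysis covers single-letter mechanisms, which perturb the elements of the dataset independently. This work asks how much better an arbitrary mechanism can be.

There are two ways to enlarge the class. A *row-by-row* mechanism processes whole rows, independently of each other. A general mechanism may also couple the rows through a common secret, as the secret offset does in modular order-preserving encryption [3]. Coupling can give positive rank correlation with no leakage at all (Remark 2). However, an attacker who knows the true rows of a few users, such as accounts she controls, can use them to learn about the secret. Such users are called *seeds*, and they are a standard resource in de-anonymization [4], [5]. We determine how much of the benefit of coupling survives $s$ seeds.

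The earlier mathematical results closest to ours concern a single, fixed copula. Among copulas with a given Kendall correlation, the Frank copula has the least mutual information. This is known from the work of Starr [6] on the Mallows model, of Kenyon, Král', Radin, and Winkler [7], and of Sukeda and Sei [8]. It gives the row-by-row benchmark $J(\tau)$ below, and that curve is not new. Mallows mechanisms have been used for differential privacy of rankings [9], and rate-distortion under the Kendall distance is studied in [10]. The seeded problem is instead an optimization over *random* copulas, whose cost is the relative entropy of a posterior mean.

Two general ideas are borrowed. Conditioning on a few variables brings a distribution close to a product, which is the basis of correlation rounding [11]. Second-order terms in mean-field problems are governed by a Hessian, as in Laplace approximations [12]. In our problem only the positive eigenvalues of the interaction contribute, because a secret adds a positive semidefinite covariance.

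For large datasets with vanishing ties, and fingerprints that reveal the degree percentile, the contributions are:

- To characterize the least leakage $\Lambda_s(\tau)$ over all mechanisms as an optimization over random copulas.
- To find its exact high-privacy constant, $9s/(8s+1)$, for every $s\geq1$. In this regime one seed limits the saving from coupling to one ninth of the row-by-row leakage.
- To determine $J(\tau)-\Lambda_s(\tau)$ up to universal constants for all $s\geq1$ and $\tau\in(0,1)$.
- To find the exact coefficient of $1/s$ in this difference for every fixed $\tau\in(0,1)$.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $Z^s=(Z_1,\dots,Z_s)$. Relative entropy is $D(\cdot\|\cdot)$. Points of $[0,1]^2$ are written $z=(a,b)$, and $\mu_0$ is Lebesgue measure on this square. A density is identified with its measure. We write $x\asymp y$ if $x/y$ lies between two positive universal constants.

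## II. Problem Formulation

The model is that of [1], extended to general mechanisms, general row distributions, and seeds.

**Random Dataset:** The rows $X_1,\dots,X_n$ of $\mathsf X\in\{0,1\}^{n\times m}$ are independent and identically distributed (IID). Limits are taken as $m\to\infty$, with $n=n(m)\to\infty$ at any rate. The sum of row $i$ is $\deg(i)$, and its distribution function is $G$. The rank function $R:[n]\to[n]$ orders the rows by degree and breaks ties by index. Throughout, ties are assumed to vanish:
$$t_m\triangleq\mathbb P(\deg(1)=\deg(2))\to0 .$$

**Obfuscation Mechanisms:** Alice releases $\mathsf Y\in\{0,1\}^{n\times m}$, drawn from an arbitrary $P_{\mathsf Y|\mathsf X}$. The attacker, Eve, knows the mechanism but not its internal randomness. A mechanism is *row-by-row* if it applies one channel independently to every row. Single-letter mechanisms are a special case.

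**Rank-Preservation Objective:** Let $\widehat R$ be the degree-based rank function of $\mathsf Y$. The distance $d_{KRCC}(R,\widehat R)$ of [1] is the number of discordant unordered pairs divided by $n(n-1)$. The *Kendall correlation* of a mechanism is $1-4\,\mathbb E\,d_{KRCC}(R,\widehat R)$. Thus distortion $\delta$ corresponds to correlation $\tau=1-4\delta$.

**Privacy Objective:** The victim $U$ and the seeds $U_1,\dots,U_s$ are distinct, uniformly random indices, independent of $(\mathsf X,\mathsf Y)$. Eve observes $\mathsf Y$, the seed data $\mathsf S=(U_j,X_{U_j})_{j\in[s]}$, and a fingerprint $F$, which is the output of a channel with input $X_U$. In [1], $F$ consists of $q$ elements of $X_U$ observed through a channel $P_{F|X}$. The leakage is
$$\mathcal L_s\triangleq I(U;\mathsf Y,F\mid\mathsf S)=\log(n-s)-H(U\mid\mathsf Y,F,\mathsf S).\tag{1}$$
For $s=0$ this is the leakage of [1] before division by $q$. We do not divide, since the optimal total leakage stays bounded as $q$ grows.

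**Definition 1 (Seeded Obfuscation Problem).** For fixed $s\geq0$ and $\tau\in(0,1)$, $\Lambda_s(\tau)$ is the infimum of $\limsup\mathcal L_s$ over all sequences of mechanisms whose Kendall correlations have limit inferior at least $\tau$.

**Definition 2 (Rank-Revealing Fingerprint).** The fingerprint is *rank-revealing* if there are functions $\widehat a=\widehat a_m$ such that $\widehat a(F)-G(\deg(U))\to0$ in probability.

**Remark 1.** Ties vanish and the fingerprint is rank-revealing in both of the following models.

(i) The elements are IID and non-constant, as in [1], and $F=X_U$. This is the worst case over $q$ and $P_{F|X}$, in the spirit of the maximum-knowledge attacker of [13].

(ii) User $i$ has an activity level $w_i$ drawn from an atomless law, and IID Bernoulli$(w_i)$ elements, as in [14]. The query channel is any fixed channel with $P_{F|X}(\cdot|0)\neq P_{F|X}(\cdot|1)$, and $q\to\infty$ at any rate. Then $\deg(U)/m$ and the empirical distribution of the answers both determine $w_U$ asymptotically.

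## III. Characterizing the Seeded Privacy-Utility Tradeoff

We first reduce the problem to one about copulas, that is, probability measures on $[0,1]^2$ with uniform marginals. For a finite signed measure $\sigma$, define
$$k(z,z')\triangleq\operatorname{sgn}(a-a')\operatorname{sgn}(b-b'),\qquad K\sigma(z)\triangleq\int k(z,z')\,d\sigma(z'),\qquad T(\sigma)\triangleq\int K\sigma\,d\sigma .$$
For a copula $\mu$, $T(\mu)$ is its Kendall correlation.

Let $\Pi$ be a random copula, and let $Z_j=(A_j,B_j)$, $j\geq0$, be conditionally IID with law $\Pi$. The posterior mean $\Pi_s\triangleq\mathbb E[\Pi\mid Z^s]$ is again a copula. Put
$$\ell_s(\Pi)\triangleq\mathbb E\,D(\Pi_s\|\mu_0)=I(B_0;A_0,Z^s)=I(A_0;B_0,Z^s).\tag{2}$$

**Theorem 1.** For every fingerprint channel, $s\geq0$, and $\tau\in(0,1)$,
$$\Lambda_s(\tau)\leq\inf\{\ell_s(\Pi):\ \mathbb E\,T(\Pi)\geq\tau\}.\tag{3}$$
If the fingerprint is rank-revealing, equality holds. In that case the least leakage of row-by-row mechanisms is the same infimum taken over non-random $\Pi$.

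*Proof.* See Appendix A.

**Remark 2.** Let $\Pi$ have density $1\pm\cos2\pi(a-b)$, with a secret fair sign. Then $\ell_0(\Pi)=0$, while $\mathbb E\,T(\Pi)=1/(2\pi^2)$ by the expansion in Appendix B. So without seeds, small correlations cost no leakage.

Next we recall the solution for non-random copulas. For $\theta>0$, the Frank copula $\mu_\theta$ has distribution function
$$C_\theta(a,b)=-\frac1\theta\log\Big(1-\frac{(1-e^{-\theta a})(1-e^{-\theta b})}{1-e^{-\theta}}\Big).$$
Let $g(x)\triangleq\log\frac{\sinh(x/2)}{x/2}$ and $p(\theta)\triangleq\int_0^1g(\theta x)\,dx$, so that $g=p+\theta p'$. The Kendall correlation of $\mu_\theta$ is [15]
$$\tau_\theta=1-\frac4\theta+\frac4{\theta^2}\int_0^\theta\frac{x\,dx}{e^x-1}=4p'(\theta).\tag{4}$$
It increases strictly from $0$ to $1$, with $\tau_\theta\sim\theta/9$ at zero and $1-\tau_\theta\sim4/\theta$ at infinity. From now on $\theta$ is determined by $\tau_\theta=\tau$. By [6]–[8], or Lemma 1 below, the infimum over non-random copulas equals
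$$J(\tau)\triangleq D(\mu_\theta\|\mu_0)=\frac{\theta\tau}4-p(\theta)=\frac{\theta\tau}2-g(\theta).\tag{5}$$
Note that $J'(\tau)=\theta/4$, and $J(\tau)\sim\frac98\tau^2$ as $\tau\to0$.

The next theorem solves the high-privacy regime for each number of seeds.

**Theorem 2.** For a rank-revealing fingerprint and every fixed $s\geq1$,
$$\lim_{\tau\to0}\frac{\Lambda_s(\tau)}{\tau^2}=\frac{9s}{8s+1}.$$

*Proof.* See Appendix B.

The difference $J(\tau)-\Lambda_s(\tau)$ is the advantage of coupling the rows. Its order can be found over the whole parameter range.

**Theorem 3.** For a rank-revealing fingerprint, every $s\geq1$, and every $\tau\in(0,1)$,
$$J(\tau)-\Lambda_s(\tau)\asymp\min\Big\{1,\frac{\tau^2}{(1-\tau)s}\Big\},\qquad J(\tau)-\Lambda_s(\tau)\leq\min\Big\{\log(2e),\frac{3\theta\tau}{4(s+1)}\Big\}.$$

*Proof.* See Appendix C.

In particular, as the distortion $\delta$ tends to zero, the advantage vanishes if and only if $s\delta\to\infty$.

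To state the exact coefficient of $1/s$, let
$$\mathcal H\triangleq\{\psi\in L^2(\mu_\theta):\ \mathbb E_{\mu_\theta}[\psi\mid A]=\mathbb E_{\mu_\theta}[\psi\mid B]=0\}.$$
Let $\mathcal K$ be the self-adjoint operator on $\mathcal H$ with $\langle\psi,\mathcal K\psi\rangle=\frac\theta2T(\psi\mu_\theta)$. It is Hilbert–Schmidt because $k$ is bounded. Denote its eigenvalues, with multiplicity, by $\nu_i$.

**Theorem 4.** Fix $\tau\in(0,1)$. All $\nu_i$ are less than $1$, and for a rank-revealing fingerprint,
$$\lim_{s\to\infty}s\big(J(\tau)-\Lambda_s(\tau)\big)=\Gamma(\tau)\triangleq\frac12\sum_{i:\,\nu_i>0}\big(1-\sqrt{1-\nu_i}\big)^2\in(0,\infty).$$

*Proof.* See Appendix D.

Noisy or partial fingerprints of a dataset with IID elements need not be rank-revealing. For them, the theorems above give only upper bounds on $\Lambda_s$. One seed still rules out vanishing leakage if a constant fraction of the row is queried.

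**Corollary 1.** Let the elements of $\mathsf X$ be IID with a fixed non-degenerate law. Let the $q$ queried positions be a uniformly random subset of $[m]$, independent of everything else, with $q/m\to\alpha>0$. If the fixed finite-output query channel satisfies $P_{F|X}(\cdot|0)\neq P_{F|X}(\cdot|1)$, then $\Lambda_s(\tau)>0$ for all $s\geq1$ and $\tau\in(0,1)$.

*Proof.* See Appendix A.

## IV. Numerical Examples

We compare these limits with single-letter mechanisms in model (i) of Remark 1.

A fixed test-channel with $\operatorname{Cov}(X,Y)>0$ has unbounded leakage. To see this, list the released rows whose empirical covariance with $F$ exceeds $\operatorname{Cov}(X,Y)/2$. The list contains the victim with probability $1-o(1)$ and has expected size $o(n)$.

Alice can defeat this attack by shuffling each released row independently, which leaves $\widehat R$ unchanged. By the central limit theorem, the limiting copula is Gaussian with correlation coefficient $\sin(\pi\tau/2)$. The converse in Appendix A then shows that the limiting leakage is at least $-\log\cos(\pi\tau/2)$. The table evaluates the closed-form expressions, with leakage in nats.

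| $\theta$ | $\tau$ | Shuffled single-letter, lower bound | Best row-by-row, $J(\tau)$ | Any mechanism, $s=100$, lower bound |
|---|---|---|---|---|
| 2 | 0.214 | 0.058 | 0.052 | 0.049 |
| 5 | 0.457 | 0.283 | 0.258 | 0.241 |
| 10 | 0.666 | 0.691 | 0.632 | 0.582 |
| 20 | 0.816 | 1.258 | 1.160 | 1.039 |

As $\tau\to0$, the coefficient of $\tau^2$ is $\pi^2/8$ for the shuffled single-letter bound and $9/8$ for row-by-row mechanisms. For arbitrary mechanisms it is $18/17$ with two seeds and $1$ with one seed.

## V. Conclusion

For rank-revealing fingerprints, we have determined how much an arbitrary mechanism can gain against a seeded attacker. The gain over row-by-row mechanisms was found up to constants for all parameters, and with exact constants when $\tau\to0$ or $s\to\infty$. We have not obtained a closed form for $\Lambda_s(\tau)$ at fixed $s$ and $\tau$, or matching bounds for fingerprints that are not rank-revealing. The mechanisms constructed here preserve the degree ranking but do not keep $\mathsf Y$ close to $\mathsf X$ in $\ell_1$ distance.

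## Appendix A: Proof of Theorem 1

*Achievability.* Alice draws $\Pi$ independently of $\mathsf X$ and keeps it secret. Independently for each row $i$, she does the following.

1. She draws $A_i$ uniformly from $(G(\deg(i)-1),G(\deg(i))]$.
2. She draws $B_i$ from the conditional law of the second coordinate under $\Pi$, given that the first is $A_i$.
3. She releases a uniformly random row of weight $G^{-1}(B_i)$, where $G^{-1}$ is the quantile function.

Given $\Pi$, the pairs $(A_i,B_i)$ are IID with law $\Pi$. Outside an event of probability $2t_m$, two given rows are ordered by $R$ and $\widehat R$ as they are by their $A$'s and $B$'s. So the Kendall correlation is at least $\mathbb E\,T(\Pi)-4t_m$.

Let $W=(B^n,(U_j,A_{U_j})_{j\in[s]})$. Given the indices, $A^n$, and $B^n$, the original rows are independent, and the law of $X_i$ depends only on $A_i$. Hence $U\leftrightarrow(W,A_U)\leftrightarrow(\mathsf Y,F,\mathsf S)$ is a Markov chain. Since $H(U\mid W)=\log(n-s)$, (1) gives
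$$\mathcal L_s\leq I(U;A_U\mid W)\leq I(A_U;U,W)=\ell_s(\Pi).$$
For the equality, condition on the indices. The values $B_i$ of the other $n-s-1$ users are IID uniform whatever $\Pi$ is. They are therefore independent of the pairs of the victim and the seeds, and (2) applies. If $\Pi$ is non-random, this mechanism is row-by-row.

*Converse.* Take any admissible sequence of mechanisms. Let $\Pi^{(m)}$ spread mass $1/n$ uniformly over each square of side $1/n$ with upper right corner $(R(i),\widehat R(i))/n$. This is a random copula, and
$$T(\Pi^{(m)})=\tfrac{n-1}n\big(1-4d_{KRCC}(R,\widehat R)\big).$$
The set of copulas is weakly compact. The function $T$ is continuous on it, since the discontinuities of $k$ are null for any product of two copulas. So along a subsequence $\Pi^{(m)}$ converges in law to some $\Pi$ with $\mathbb E\,T(\Pi)\geq\tau$.

Sampling $s+1$ indices with or without replacement differs by $O(s^2/n)$ in total variation. Thus the rescaled rank pairs of $U,U_1,\dots,U_s$ converge in law to $(Z_0,\dots,Z_s)$. Also $\max_i|R(i)/n-G(\deg(i))|\to0$ in probability, because the empirical distribution function converges uniformly and the atoms of $G$ are at most $\sqrt{t_m}$. Eve can compute
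$$V=\Big(\widehat a(F),\ \big(G(\deg(U_j)),\widehat R(U_j)/n\big)_{j\in[s]}\Big),$$
and $(\widehat R(U)/n,V)$ converges in law to $(B_0,(A_0,Z^s))$.

The variable $\widehat R(U)$ is uniform on $[n]$, and it determines $U$ once $\mathsf Y$ is given. Therefore
$$\mathcal L_s\geq\log(n-s)-H(\widehat R(U)\mid V)=I(\widehat R(U);V)-\log\tfrac n{n-s}.$$
Mutual information is lower semicontinuous under weak convergence, so $\limsup\mathcal L_s\geq\ell_s(\Pi)$.

For a row-by-row mechanism, the pairs $(X_i,Y_i)$ are independent. Changing one pair changes $\int f\,d\Pi^{(m)}$ by $O(1/n)$ for each Lipschitz $f$. By the Efron–Stein inequality this integral has variance $O(1/n)$, so $\Pi$ is non-random. ∎

*Proof of Corollary 1.* Suppose $\Lambda_s(\tau)=0$. A diagonal argument gives admissible mechanisms with $\mathcal L_s\to0$. Repeat the converse, replacing $\widehat a(F)$ by the standardized count of an answer whose probabilities under inputs $0$ and $1$ differ.

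Given $\mathsf X$, $\mathsf Y$, and the indices, the law of this count depends only on $\deg(U)$. By the hypergeometric and binomial central limit theorems, its joint limit with the rank pairs is $c\,\Phi^{-1}(A_0)+N$. Here $c\neq0$, $\Phi$ is the standard normal distribution function, and $N$ is an independent, possibly degenerate, Gaussian variable.

It follows that $B_0$ is independent of $(c\,\Phi^{-1}(A_0)+N,Z^s)$. The characteristic function of $N$ has no zeros, so $B_0$ is independent of $(A_0,Z^s)$. Then $Z_0$ is uniform and independent of $Z_1$, and $Z_1$ has the same law. Hence $\mathbb E\,T(\Pi)=\mathbb E\,k(Z_0,Z_1)=0$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

Three standard facts are used in the remaining proofs. The first is the Donsker–Varadhan inequality: for bounded $f$,
$$\int f\,d\mu\leq D(\mu\|\mu')+\log\int e^f\,d\mu'.\tag{6}$$
Next, $\Pi_j=\mathbb E[\Pi_s\mid Z^j]$ for $j\leq s$. The chain rule and convexity give, for any copula $\mu$ and $N\leq s+1$,
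$$D(P_{Z^N}\|\mu^{\otimes N})=\sum_{j=0}^{N-1}\mathbb E\,D(\Pi_j\|\mu)\leq N\,\mathbb E\,D(\Pi_s\|\mu).\tag{7}$$
Finally, if $\mathbb E\,\Pi=\mu$ has a density bounded away from zero and infinity, then
$$\ell_s(\Pi)=D(\mu\|\mu_0)+\mathbb E\,D(\Pi_s\|\mu),\qquad\mathbb E\,T(\Pi)=T(\mu)+\mathbb E\,T(\Pi-\mu).\tag{8}$$

*Expansion of $T$.* In this appendix, norms are taken with respect to Lebesgue measure. Let $\phi(z)=K\mu_0(z)=(2a-1)(2b-1)$, so that $\|\phi\|^2=1/9$. Let
$$\beta(x)=\operatorname{sgn}(x)-2x,\qquad k_0(z,z')=\beta(a-a')\beta(b-b').$$
The difference $k-k_0$ is a sum of terms, each of which omits at least one of $a,b,a',b'$. So it integrates to zero against $\sigma\otimes\sigma$ whenever $\sigma$ has zero marginals. Also $\int k_0(z,z')\,dz'=0$. Hence every copula $\mu$ satisfies
$$T(\mu)=2\int\phi\,d\mu+T(\mu-\mu_0),\qquad T(\mu-\mu_0)=\iint k_0\,d\mu\,d\mu .$$

The Fourier series $\beta(x)=\sum_{j\geq1}\frac{2\sin2\pi jx}{\pi j}$ diagonalizes $k_0$. For $j,l\geq1$, the functions $\sqrt2\cos2\pi(ja\mp lb)$ and $\sqrt2\sin2\pi(ja\mp lb)$ have eigenvalue $\pm1/(\pi^2jl)$. Denote these eigenpairs by $(\lambda_i,\psi_i)$. Then
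$$\sum_{\lambda_i>0}\lambda_i^2=\sum_{\lambda_i<0}\lambda_i^2=\frac2{\pi^4}\Big(\frac{\pi^2}6\Big)^2=\frac1{18}.$$

*Achievability.* Fix a finite set $\mathcal I$ of indices with $\lambda_i>0$, and put $V=\frac49+\frac1s\sum_{\mathcal I}\lambda_i^2$. For small $t>0$ and independent fair signs $\varepsilon_i$, the density
$$\Pi=1+2t\phi+\sum_{i\in\mathcal I}\sqrt{t\lambda_i/s}\;\varepsilon_i\psi_i$$
is a copula, and $\mathbb E\,T(\Pi)=tV+O(t^2)$. Bayes' rule gives, uniformly in the seeds,
$$\mathbb E[\varepsilon_i\mid Z^s]=\sqrt{t\lambda_i/s}\sum_{j=1}^s\psi_i(Z_j)+O(t).$$
Thus $\Pi_s=1+tf+O(t^{3/2})$, where $f=2\phi+\frac1s\sum_j\sum_{\mathcal I}\lambda_i\psi_i(Z_j)\psi_i$. The law of $Z^s$ tends to the uniform law in total variation, so
$$\ell_s(\Pi)=\tfrac{t^2}2\,\mathbb E\|f\|^2+o(t^2)=\tfrac{t^2}2V+o(t^2).$$
Hence $\limsup_{\tau\to0}\Lambda_s(\tau)/\tau^2\leq1/(2V)$. As $\mathcal I$ grows, $2V\to\frac89+\frac1{9s}=\frac{8s+1}{9s}$.

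*Converse.* Now fix a finite set $\mathcal I$ of indices with $\lambda_i<0$, and let $h=k_0+\sum_{\mathcal I}|\lambda_i|\,\psi_i\otimes\psi_i$. This kernel is bounded and integrates to zero in each variable. Put
$$f=2\phi+\frac1s\sum_{j=1}^sh(\cdot,Z_j),\qquad V=\frac49+\frac{\|h\|^2}s.$$
Let $\mathbb E\,T(\Pi)\geq\tau$. Since $\mathbb E[\psi_i(Z_0)\psi_i(Z_1)]=\mathbb E(\int\psi_i\,d\Pi)^2\geq0$,
$$\tau\leq\mathbb E[2\phi(Z_0)+h(Z_0,Z_1)]=\mathbb E\int f\,d\Pi_s .$$
By achievability we may assume $\ell_s(\Pi)=O(\tau^2)$. Then (7) and Pinsker's inequality show that the law of $Z^s$ tends to the uniform law in total variation. So $\mathbb E\|f\|^2=V+o(1)$. Applying (6) to $tf$, conditionally on $Z^s$, gives
$$t\tau\leq\ell_s(\Pi)+\tfrac{t^2}2(V+o(1))+O(t^3).$$
The choice $t=\tau/V$ yields $\ell_s(\Pi)\geq(1-o(1))\tau^2/(2V)$. As $\mathcal I$ grows, $\|h\|^2\to1/18$, and again $2V\to\frac{8s+1}{9s}$. ∎

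## Appendix C: Proof of Theorem 3

A copula $\mu$ with distribution function $C$ has $K\mu=4C-2a-2b+1$. Differentiating $C_\theta$ shows that the density of $\mu_\theta$ is
$$c_\theta=\frac\theta{1-e^{-\theta}}\,e^{\theta(2C_\theta-a-b)}=\exp\Big(\frac\theta2K\mu_\theta-g(\theta)\Big).\tag{9}$$
The last assertion of the next lemma is the known optimality of the Frank copula [6]–[8]. A proof is included because its steps are needed later.

**Lemma 1.** Let $\Pi$ be a random copula, or any non-random probability measure on $[0,1]^2$. Then
$$\mathbb E\,D(\Pi_s\|\mu_0)-\frac\theta4\mathbb E\,T(\Pi)+p(\theta)=\mathbb E\,D(\Pi_s\|\mu_\theta)-\frac\theta4\mathbb E\,T(\Pi-\mu_\theta).\tag{10}$$
For non-random $\Pi$ both sides are nonnegative, and $\mu_\theta$ is the only copula at which they vanish.

*Proof.* Put $y=\mathbb E\int K\mu_\theta\,d\Pi$. By (9),
$$\mathbb E\,D(\Pi_s\|\mu_0)=\mathbb E\,D(\Pi_s\|\mu_\theta)+\tfrac\theta2y-g(\theta).$$
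Also $\mathbb E\,T(\Pi)=\mathbb E\,T(\Pi-\mu_\theta)+2y-\tau$. Since $g(\theta)=p(\theta)+\theta\tau/4$, (10) follows.

The inversion number of a uniform permutation of $[N]$ is a sum of independent variables, uniform on $\{0,\dots,j-1\}$ for $j\in[N]$. So the function $f=\frac\theta{2N}\sum_{i<j}k(z_i,z_j)$ satisfies
$$\log\int e^f\,d\mu_0^{\otimes N}=\sum_{j=1}^N\big[g(\theta j/N)-g(\theta/N)\big]\leq Np(\theta)+g(\theta),$$
because $g$ is nonnegative and increasing on $[0,\infty)$. By (6),
$$D(P_{Z^N}\|\mu_0^{\otimes N})\geq\frac{\theta(N-1)}4\,\mathbb E\,T(\Pi)-Np(\theta)-g(\theta).\tag{11}$$
For non-random $\Pi$, dividing by $N$ and letting $N\to\infty$ proves nonnegativity.

Suppose (10) vanishes at a copula $\mu$ with distribution function $C$. Let $\widetilde\mu$ have density proportional to $\exp(\frac\theta2K\mu)$. Up to an additive constant, the left side of (10) at $\mu'$ equals $D(\mu'\|\widetilde\mu)-\frac\theta4T(\mu'-\mu)$. Moving from $\mu$ to $(1-t)\mu+t\widetilde\mu$ therefore lowers it by at least $tD(\mu\|\widetilde\mu)-O(t^2)$. Minimality forces $\mu=\widetilde\mu$.

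So $\mu$ has a continuous density proportional to $e^{\theta(2C-a-b)}$. The marginal condition at $a=0$ shows that the constant is the one in (9). Hence $|C-C_\theta|(a,b)\leq L\int_0^a\int_0^b|C-C_\theta|$ for some finite $L$. Iterating this inequality gives $C=C_\theta$. ∎

*Upper bound on the advantage.* Let $\mathbb E\,T(\Pi)\geq\tau$. Combine (7) and (11) with $N=s+1$, and use $g(\theta)\leq\theta\tau/2$ from (5):
$$\ell_s(\Pi)\geq J(\tau)-\frac{\theta\tau/4+g(\theta)}{s+1}\geq J(\tau)-\frac{3\theta\tau}{4(s+1)}.$$
The asymptotics after (4) give $\theta\tau\asymp\tau^2/(1-\tau)$.

For the other bound, note that $a-b=\int(\mathbb 1_{a'<a}-\mathbb 1_{b'<b})\,d\Pi(z')$. This gives the Diaconis–Graham inequality [16] in the form $\mathbb E|A_0-B_0|\leq(1-\tau)/2$. A variable with mean absolute value $x$ has differential entropy at most $\log(2ex)$. With $h$ denoting differential entropy,
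$$\ell_s(\Pi)\geq I(A_0;B_0)\geq-h(B_0-A_0)\geq-\log\big(e(1-\tau)\big).$$
The uniform law on $M=\lceil1/(1-\tau)\rceil$ equal diagonal squares has $T=1-1/M\geq\tau$ and relative entropy $\log M$. So $J(\tau)\leq\log\frac2{1-\tau}$, and the advantage is at most $\log(2e)$.

*Lower bound on the advantage.* Now let $M=\lceil\theta\rceil$, and let $Q_1,\dots,Q_M$ be the diagonal squares of side $1/M$. Put $f_i=M\cos(2\pi M(a-b))\mathbb 1_{Q_i}$. Each $f_i$ has zero marginals and $\int f_i^2\,d\mu_0=1/2$. Rescaling the expansion in Appendix B gives $T(f_i)=1/(2\pi^2M^2)$.

The formula for $C_\theta$ implies $e^{-\theta C_\theta}\leq e^{-\theta a}+e^{-\theta b}$. So (9) gives, for $\theta'\in[\theta/2,\theta]$ and $z\in Q_i$,
$$c_{\theta'}(z)\geq\frac{\max\{1,\theta'\}}{4\cosh^2(1/2)}\geq\frac M{21}.$$
Also $\tau_\theta-\tau_{\theta/2}\asymp\theta/M^2$, by strict monotonicity and the asymptotics after (4).

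Let $\gamma^2=c\,\theta/\max\{M,s\}$ for a small universal constant $c>0$. Then $\gamma\leq1/21$, and there is $\theta'\in[\theta/2,\theta]$ with $\tau_{\theta'}=\tau-\gamma^2/(2\pi^2M)$. With independent fair signs, define the copula
$$\Pi=c_{\theta'}+\gamma\sum_{i=1}^M\varepsilon_if_i .$$
By (8), $\mathbb E\,T(\Pi)=\tau$. Let $\bar\varepsilon_i=\mathbb E[\varepsilon_i\mid Z^s]$. Then
$$\sum_i\mathbb E\,\bar\varepsilon_i^2\overset{(a)}\leq2\sum_iI(\varepsilon_i;Z^s)\overset{(b)}\leq2I(\varepsilon^M;Z^s)\leq2s\,\mathbb E\,D(\Pi\|\mu_{\theta'})\overset{(c)}\leq21s\gamma^2 .$$
Here (a) is Pinsker's inequality, (b) uses the independence of the signs, and (c) bounds relative entropy by the $\chi^2$ divergence. The same $\chi^2$ bound gives $\mathbb E\,D(\Pi_s\|\mu_{\theta'})\leq\frac{21\gamma^2}{2M}\sum_i\mathbb E\,\bar\varepsilon_i^2$.

Since $J'\geq\theta/8$ on $[\tau_{\theta'},\tau]$, (8) yields, for small $c$,
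$$J(\tau)-\ell_s(\Pi)\geq\frac{\gamma^2}M\Big(\frac\theta{16\pi^2}-\frac{441}2s\gamma^2\Big)\geq\frac{c\,\theta^2}{32\pi^2M\max\{M,s\}}.$$
The right side is of order $\theta^2/s$ for $\theta\leq1$, and of order $\min\{1,\theta/s\}$ for $\theta\geq1$. In both cases this is the order stated in the theorem. ∎

## Appendix D: Proof of Theorem 4

Fix $\theta$. Norms are now those of $L^2(\mu_\theta)$.

### A. The Eigenvalues

Apply Lemma 1 to $(1+t\psi)\mu_\theta$ and let $t\to0$. This shows that $\|\psi\|^2-\frac\theta2T(\psi\mu_\theta)\geq0$ for bounded mean-zero $\psi$, and hence for all mean-zero $\psi\in L^2(\mu_\theta)$.

Suppose this nonnegative form vanishes at some $\psi\in\mathcal H$. Then $\psi-\frac\theta2K(\psi\mu_\theta)$ is constant. As $\psi\mu_\theta$ has zero marginals, $K(\psi\mu_\theta)=4H$, where $H(a,b)=\int_0^a\int_0^b\psi c_\theta$. So $\psi=2\theta H+\text{const}$ is continuous, and the marginal condition at $a=0$ makes the constant zero. Iterating $H=2\theta\int_0^a\int_0^bHc_\theta$ gives $H=0$, so $\psi=0$.

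Since $\mathcal K$ is compact, it follows that $\sup_i\nu_i<1$. Also $\Gamma(\tau)\leq\frac12\sum_i\nu_i^2<\infty$.

### B. Reduction to Finitely Many Modes

A random copula may be singular, so the expansion of $T$ in eigenfunctions needs justification.

We first define the projection onto $\mathcal H$ pointwise. Let $E_1f(a)=\int f(a,b)c_\theta(a,b)\,db$, and define $E_2f(b)$ symmetrically. For bounded $f$, put
$$u=\sum_{j\geq0}(E_1E_2)^j(E_1f-E_1E_2f),\qquad v=E_2(f-u),\qquad\mathcal Pf=f-u(a)-v(b).$$
The Markov kernel $E_1E_2$ preserves the uniform law and has a density bounded below. It therefore contracts mean-zero functions in the supremum norm, and the series converges geometrically. So $\mathcal P$ is given by a signed kernel of total variation at most some $L=L(\theta)$.

By construction $E_1\mathcal Pf=E_2\mathcal Pf=0$. Hence $\mathcal P$ induces the orthogonal projection onto $\mathcal H$, and $\int\mathcal Pf\,d\mu=\int f\,d(\mu-\mu_\theta)$ for every copula $\mu$. Consequently $\widetilde k=\frac\theta2(\mathcal P\otimes\mathcal P)k$ is a bounded kernel for $\mathcal K$, and
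$$\iint\widetilde k\,d\mu\,d\mu=\tfrac\theta2T(\mu-\mu_\theta).$$

Divide the square into an $M\times M$ grid. Let $k_M(z,z')=0$ if $z$ and $z'$ lie in a common row or column of the grid, and $k_M=k$ otherwise. Then $k_M$ depends only on the two cells. The images under $\mathcal P$ of the cell indicators are bounded and continuous on each cell. So a function in their span that vanishes almost everywhere vanishes everywhere. Diagonalizing within this span gives the pointwise identity
$$\widetilde k=\sum_i\nu_i^M\,\psi_i\otimes\psi_i+r,\qquad r\triangleq\tfrac\theta2(\mathcal P\otimes\mathcal P)(k-k_M),$$
with finitely many bounded orthonormal $\psi_i\in\mathcal H$.

For each $z'$, the function $(k-k_M)(\cdot,z')$ is bounded by $1$ and vanishes outside a set of $\mu_\theta$-measure at most $2/M$. Therefore
$$|r|\leq L'\triangleq\tfrac\theta2L^2,\qquad\sup_{z'}\|r(\cdot,z')\|\leq\sigma_M\triangleq\tfrac\theta2L\sqrt{2/M}.$$
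In particular the finite-rank part tends to $\mathcal K$ in Hilbert–Schmidt norm.

For a copula $\mu$, let $x_i(\mu)=\int\psi_i\,d\mu$. Then
$$\frac\theta4T(\mu-\mu_\theta)=\frac12\sum_i\nu_i^Mx_i(\mu)^2+\frac12\iint r\,d\mu\,d\mu .\tag{12}$$
Taking $f=\sum_ix_i(\mu)\psi_i$ in (6) gives
$$D(\mu\|\mu_\theta)\geq\tfrac12|x(\mu)|^2-O_M(|x(\mu)|^3).\tag{13}$$
For a random copula, write $\ell'\triangleq\mathbb E\,D(\Pi_s\|\mu_\theta)$.

**Lemma 2.** Given $\eta>0$, the following holds for all large $M$. For every $s\geq1$ and every random copula,
$$|\mathbb E\,r(Z_0,Z_1)|\leq\eta(\ell'+1/s).$$
In particular, $|\iint r\,d\mu\,d\mu|\leq\eta D(\mu\|\mu_\theta)$ for every copula $\mu$.

*Proof.* Let $f=\frac1s\sum_{j=1}^sr(\cdot,Z_j)$. Then $\mathbb E\,r(Z_0,Z_1)=\mathbb E\int f\,d\Pi_s$, $|f|\leq L'$, and $\int f\,d\mu_\theta=0$. Applying (6) to $\pm\lambda f$ gives
$$|\mathbb E\,r(Z_0,Z_1)|\leq\ell'/\lambda+\lambda e^{\lambda L'}\,\mathbb E\|f\|^2 .$$
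By Pinelis' inequality [17], a sum $S$ of $s$ independent mean-zero Hilbert space vectors of norm at most $\sigma$ satisfies $\mathbb P(\|S\|\geq y)\leq2e^{-y^2/(2s\sigma^2)}$. So $\exp(s\|f\|^2/(4\sigma_M^2))$ has mean at most $3$ under $\mu_\theta^{\otimes s}$. By (6) and (7), under the actual law of $Z^s$,
$$\mathbb E\|f\|^2\leq4\sigma_M^2\big(\ell'+\tfrac{\log3}s\big).$$
Choose $\lambda=2/\eta$, and then $M$ large. The second claim follows by taking $\Pi=\mu$ and letting $s\to\infty$. ∎

**Lemma 3.** There is $\kappa\in(0,1)$ such that $\frac\theta4T(\mu-\mu_\theta)\leq\kappa D(\mu\|\mu_\theta)$ for every copula $\mu$.

*Proof.* By Lemma 1, the ratio $\frac\theta4T(\mu-\mu_\theta)/D(\mu\|\mu_\theta)$ is at most $1$. Suppose it tends to $1$ along a sequence of copulas $\mu^{(j)}$. Since $T$ is bounded, (10) tends to zero along this sequence. Lower semicontinuity and Lemma 1 give $\mu^{(j)}\to\mu_\theta$ weakly.

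Then $T(\mu^{(j)}-\mu_\theta)\to0$, so $D(\mu^{(j)}\|\mu_\theta)\to0$. By Pinsker's inequality, $x(\mu^{(j)})\to0$ for each fixed $M$. Now (12), (13), and Lemma 2 bound the limiting ratio by $\max\{0,\max_i\nu_i^M\}+\eta$. This is less than $1$ for small $\eta$ and large $M$, a contradiction. ∎

### C. Converse

Fix $\eta>0$ with $\max\{\kappa,\sup_i\nu_i\}<1-3\eta$. Fix $M$ so large that Lemma 2 holds and all $\nu_i^M<1-3\eta$. Implied constants below may depend on $\theta$, $\eta$, and $M$, but not on $s$ or $\Pi$.

It suffices to consider $\Pi$ with $\mathbb E\,T(\Pi)\geq\tau$ and $\Delta\triangleq J(\tau)-\ell_s(\Pi)\geq0$. Then $\ell'$ is finite. Define
$$x_i=x_i(\Pi),\qquad\bar x_i=x_i(\Pi_s)=\mathbb E[x_i\mid Z^s],\qquad e_i=\mathbb E(x_i-\bar x_i)^2,\qquad\xi_i=\frac1s\sum_{j=1}^s\psi_i(Z_j)-x_i .$$
The posterior mean is at least as accurate as the sample mean, so
$$e_i\leq\mathbb E\,\xi_i^2\leq\mathbb E\,\psi_i(Z_1)^2/s=O(1/s).$$
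By (10), $\Delta\leq\frac\theta4\mathbb E\,T(\Pi-\mu_\theta)-\ell'$. Using (12), Lemma 2, and $\mathbb E\,x_i^2=\mathbb E\,\bar x_i^2+e_i$, we obtain
$$\Delta\leq\frac12\sum_i\nu_i^Me_i-\mathbb E\,\Psi+\frac\eta s,\qquad\Psi\triangleq(1-\eta)D(\Pi_s\|\mu_\theta)-\frac12\sum_i\nu_i^M\bar x_i^2 .\tag{14}$$

Lemmas 2 and 3 give $\Psi\geq(1-2\eta-\kappa)D(\Pi_s\|\mu_\theta)\geq0$. Since $\Delta\geq0$, (14) forces $\ell'=O(1/s)$. Pinsker's inequality and (7) then give
$$\mathbb E|\bar x|^2=O(1/s),\qquad\mathbb E\,\psi_i(Z_1)^2=1+o(1).$$
By (13) there is $t>0$, independent of $s$, such that on the event $\mathcal E=\{|\bar x|\leq t\}$,
$$\Psi\geq\tfrac12\sum_i(1-2\eta-\nu_i^M)\bar x_i^2 .$$
Moreover $\mathbb P(\mathcal E^c)=O(1/s)$.

Let $W_i=\mathbb E[\bar x_i^2\mathbb 1_{\mathcal E}]$. For $\nu_i^M>0$, let $\omega_i=\sqrt{1-\nu_i^M/(1-2\eta)}\in(0,1)$. Modes with $\nu_i^M\leq0$ contribute nonpositive terms to (14), so
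$$\Delta\leq\frac{1-2\eta}2\sum_{\nu_i^M>0}\big[(1-\omega_i^2)e_i-\omega_i^2W_i\big]+\frac\eta s.\tag{15}$$

It remains to relate $e_i$ to $W_i$. Let $\zeta_i=\mathbb E[\xi_i\mid Z^s]$, so that $\xi_i=\zeta_i+(\bar x_i-x_i)$ is an orthogonal decomposition. Since $\mathbb E[\xi_i\mid\Pi]=0$,
$$\mathbb E\,\zeta_i^2=\mathbb E\,\xi_i^2-e_i,\qquad\mathbb E[\bar x_i\xi_i]=\mathbb E[(\bar x_i-x_i)\xi_i]=e_i .$$
Split the expectation $\mathbb E[\bar x_i\xi_i]$ according to $\mathcal E$, which is determined by $Z^s$.

- The part on $\mathcal E$ equals $\mathbb E[\bar x_i\zeta_i\mathbb 1_{\mathcal E}]$, which is at most $\sqrt{W_i(\mathbb E\,\xi_i^2-e_i)}$.
- The part on $\mathcal E^c$ is $O\big((\mathbb E\,\xi_i^4)^{1/4}\,\mathbb P(\mathcal E^c)^{3/4}\big)=O(s^{-5/4})$, since $\psi_i$ is bounded.

The inequality of arithmetic and geometric means now gives
$$2\omega_i(1-\omega_i)e_i\leq\omega_i^2W_i+(1-\omega_i)^2(\mathbb E\,\xi_i^2-e_i)+o(1/s).$$
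Rearranging, the bracket in (15) is at most $(1-\omega_i)^2/s+o(1/s)$. Hence
$$\limsup_{s\to\infty}s\big(J(\tau)-\Lambda_s(\tau)\big)\leq\frac12\sum_{\nu_i^M>0}(1-\omega_i)^2+\eta .$$

For self-adjoint Hilbert–Schmidt operators $\mathcal A,\mathcal B$ and a Lipschitz function $\varphi$, expanding in the two eigenbases gives
$$\|\varphi(\mathcal A)-\varphi(\mathcal B)\|_{HS}\leq\operatorname{Lip}(\varphi)\,\|\mathcal A-\mathcal B\|_{HS}.$$
Apply this to $\varphi(\nu)=1-\sqrt{1-\max\{\nu,0\}/(1-2\eta)}$, which is Lipschitz on $(-\infty,1-3\eta]$. Letting $M\to\infty$ and then $\eta\to0$ bounds the limit superior by $\Gamma(\tau)$.

### D. Achievability

Now let $\psi_i$ range over finitely many orthonormal eigenfunctions of $\mathcal K$ with $\nu_i>0$. They are bounded because $\widetilde k$ is. Put $v_i=(1-\nu_i)^{-1/2}-1$, and fix $\eta>0$.

Let $y_i$ be independent variables with smooth, compactly supported densities, mean zero, variance $v_i$, and Fisher information at most $1/v_i+\eta$. Smoothly truncated and rescaled Gaussians have these properties. For large $s$, choose $\theta'$ with $\tau_{\theta'}=\tau-\frac2{\theta s}\sum_i\nu_iv_i$, and define
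$$\Pi=c_{\theta'}+\frac{c_\theta}{\sqrt s}\sum_iy_i\psi_i .$$
This is a copula for large $s$, and its density tends uniformly to $c_\theta$.

By (8), $\mathbb E\,T(\Pi)=\tau$. Put $\bar y_i=\mathbb E[y_i\mid Z^s]$. Using (8), $J'(\tau)=\theta/4$, and a second-order expansion of $D(\Pi_s\|\mu_{\theta'})$, we get
$$\ell_s(\Pi)=J(\tau)-\frac1{2s}\sum_i\big(\nu_iv_i-\mathbb E\,\bar y_i^2\big)+o(1/s).$$

The van Trees inequality [18] states that the mean squared error of any estimator is at least the reciprocal of the sum of the prior Fisher information and the mean Fisher information of the data. Apply it to $y_i$, conditionally on the other coordinates. The Fisher information of $Z^s$ about $y_i$ is $1+o(1)$, uniformly in $y$. Therefore
$$\mathbb E\,\bar y_i^2=v_i-\mathbb E(y_i-\bar y_i)^2\leq v_i-\frac1{1+1/v_i+\eta}+o(1).$$
Letting $s\to\infty$ and then $\eta\to0$ gives
$$\liminf_{s\to\infty}s\big(J(\tau)-\Lambda_s(\tau)\big)\geq\frac12\sum_i\Big(\nu_iv_i-\frac{v_i^2}{1+v_i}\Big)=\frac12\sum_i\big(1-\sqrt{1-\nu_i}\big)^2 .$$
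Enlarging the set of eigenfunctions gives $\Gamma(\tau)$. Finally, $\Gamma(\tau)>0$ by Theorem 3. ∎
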